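\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xo}{x^{\rm or}}
\newcommand{\nL}{n_{\rm L}}
\newcommand{\nG}{n_{\rm G}}
\newcommand{\nD}{n_{\rm DT}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp Thresholds for the Oracle Property of Convex-nonconvex Sparse Regression\\ with Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex-nonconvex (CNC) regularization aims to select variables without shrinking them while keeping the objective convex. Heng, Liu, and Chi gave fast, globally convergent splitting methods for it. We ask when the point that they compute can be the oracle least squares estimator. We consider $n\times p$ standard Gaussian designs, Gaussian noise, and $k$-sparse signals with random signs, where $p^\alpha\le k\le(1-\alpha)\min\{n,p\}$ for a fixed $\alpha>0$. For the generalized minimax concave penalty with its usual tuning matrix, the sharp sample size threshold for strong signals is $2k\log p$. The best convexity-preserving matrix, chosen with knowledge of the design and the support, lowers it only to $(1/p+1/(2k\log p))^{-1}$. This is asymptotic to $p$ when $k$ is proportional to $p$. Below these thresholds, at any signal strength and with high probability, every minimizer that leaves the true variables unshrunk has polynomially many false positives. Changing one proximal map in the algorithms lowers the strong-signal threshold to the Donoho--Tanner transition. No convexity-preserving penalty that subtracts an even convex function from the $\ell_1$-norm does better.
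\end{abstract}

\section{Introduction}
A sparse vector $x^*\in\Real^p$ is commonly estimated from $y=Ax^*+e\in\Real^n$ by solving
\begin{equation}\label{eq:cost}
\min_{x\in\Real^p}\quad h(x)=\frac12\|y-Ax\|_2^2+\lambda\psi(x).
\end{equation}
The Lasso \cite{tib} takes $\psi=\|\cdot\|_1$. It is convex, but it shrinks large coefficients, and the shrinkage draws irrelevant variables into the model \cite{su}. Folded concave penalties such as SCAD \cite{scad} and MCP \cite{mcp} can instead return exactly the least squares fit on the true support. This is the \emph{oracle property}. When $n<p$, it comes at the price of a nonconvex objective.

Convex-nonconvex (CNC) regularization tries to avoid that price. Its standard instance is the generalized minimax concave (GMC) penalty of Selesnick \cite{sel},
\begin{equation}\label{eq:gmc}
\psi_B(x)=\|x\|_1-\min_{v\in\Real^p}\Big\{\|v\|_1+\frac12\|B(x-v)\|_2^2\Big\}.
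\end{equation}
The objective is convex if
\begin{equation}\label{eq:convex}
\lambda B^\top B\preceq A^\top A.
\end{equation}
This condition is also necessary, as the Hessian of $h$ in an open orthant near the origin shows. The usual choice is
\begin{equation}\label{eq:setB}
B=\sqrt{\gamma/\lambda}\,A,\qquad \gamma\in[0,1].
\end{equation}

Heng, Liu, and Chi \cite{hlc} developed Anderson accelerated splitting methods for this problem and proved that they reach a global minimizer. Their motivation is that CNC penalties keep the sparsifying effect of a convex penalty without its bias. In their simulations, GMC selects variables more accurately than the Lasso, SCAD, and MCP \cite[Table I]{hlc}. They adopt \eqref{eq:setB} for simplicity and point to \cite{lanza} for other designs of $B$. Since their solvers are exact in the limit, better selection has to come from a better penalty. We determine how much can be gained by tuning $\gamma$ and $\lambda$, by redesigning $B$, and by changing the function that is subtracted in \eqref{eq:gmc}.

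Our results hold with high probability in the Gaussian model of Section~\ref{sec:model}, in which $x^*$ has $k\ge p^\alpha$ nonzero entries with random signs.
\begin{enumerate}
\item With \eqref{eq:setB}, the oracle property needs $(1-o(1))\nL$ samples. With any $B$ that satisfies \eqref{eq:convex} and is chosen without seeing the signs or the noise, it needs $(1-o(1))\nG$ samples. Here
\begin{equation}\label{eq:thresholds}
\nL=2k\log p,\qquad \frac1{\nG}=\frac1{\nL}+\frac1p .
\end{equation}
These bounds hold at every signal strength and every positive noise level. Below them, any minimizer that does not shrink the true variables has more than $p^c$ false positives, for a constant $c>0$.
\item Both thresholds are attained for sufficiently strong signals. Thus redesigning $B$ gains nothing asymptotically when $k\log p=o(p)$. When $k$ is proportional to $p$, no such $B$ has the oracle property with $0.99p$ samples.
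\item A two-slope replacement for $\|v\|_1$ in \eqref{eq:gmc} has the oracle property, for strong signals, down to the Donoho--Tanner threshold $\nD\le2k\log(p/k)+O(k)$. The algorithms of \cite{hlc} solve the new problem with the same step sizes. This threshold is optimal among convexity-preserving penalties $\|\cdot\|_1-\varphi$ with $\varphi$ even and convex.
\end{enumerate}

\begin{remark}
The closest statistical work on GMC is that of Liu, Molstad, and Chi \cite{lmc}, who proved $\ell_2$ error bounds of the same order as those of the Lasso. Their Assumption A3 asks for strict slack off the support in the optimality condition of the inner problem in \eqref{eq:gmc}. The loss of such slack drives our lower bound. Zhang and Yamada \cite{zy} analyzed the solution path under \eqref{eq:setB}. They noted that the effect of $B$ is hard to quantify and described the statistical gain of GMC over the Lasso as an open problem. We settle the effect of $B$ on the oracle property for Gaussian designs.
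\end{remark}

\begin{remark}
In our regime, $\nL$ is asymptotic to Wainwright's threshold $2k\log(p-k)$ for sign recovery by the Lasso \cite{wain}, which is governed by the irrepresentable condition \cite{zhaoyu}. Our upper bounds use his primal-dual witness method, and the matrix that attains $\nG$ is the whitened design of Jia and Rohe \cite{jr}. Lower bounds over all preconditioners appear in \cite{kkmr}, but they concern changes of basis inside the $\ell_1$-norm for ill-conditioned covariances. Our lower bound must handle an arbitrary dependence of $B$ on $A$, as well as an inner minimizer whose support varies with the signal. Its main ingredient is a lower bound on the rank of a family of dual certificates.
\end{remark}

\begin{remark}
Nonconvex programs \cite{lw} and multi-stage procedures \cite{fxz} are known to have the oracle property without an irrepresentable condition. The frameworks of \cite{ssr,psdc} already allow the subtracted function in \eqref{eq:gmc} to be changed, and the penalty that we use is a smoothed form of the capped $\ell_1$ penalty \cite{tzhang}. Its role here is to locate the exact limit of CNC regularization, and to show that convexity of $h$ alone does not cause the barrier $\nG$.
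\end{remark}

{\bf Organization.} Section~\ref{sec:cert} introduces the model and the optimality conditions. Section~\ref{sec:gmc} gives the thresholds for GMC, and Section~\ref{sec:two} treats general CNC penalties. Section~\ref{sec:discuss} lists what remains open. All proofs are deferred to the appendix.

\section{Dual Certificates for CNC}\label{sec:cert}
\subsection{Concepts from Sparse Recovery}\label{sec:model}
The matrix $A$ has independent $N(0,1)$ entries and columns $a_j$. The noise is $e\sim N(0,\sigma^2I)$ with $\sigma>0$. The signal $x^*$ has a deterministic support $S$ of size $k$ and deterministic magnitudes, the smallest of which is $\beta>0$. Its sign vector $s$ is uniform on $\{\pm1\}^S$, and $A,e,s$ are independent. We fix $\alpha,\epsilon\in(0,1)$ and let $p\to\infty$ with
\begin{equation}\label{eq:regime}
p^\alpha\le k\le(1-\alpha)\min\{n,p\}.
\end{equation}
The magnitudes and $\sigma$ may vary arbitrarily with $p$. These assumptions hold throughout. We write ``whp'' for ``with probability tending to one.''

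The \emph{oracle estimator} $\xo$ is the least squares fit supported on $S$. A \emph{false positive} of $x$ is an index $j\notin S$ with $x_j\ne0$.

\begin{definition}
A vector $x$ is \emph{unshrunk} if $\sign(x_S)=s$ and $A_S^\top(y-Ax)=0$. The \emph{oracle property} holds if $\sign(\xo_S)=s$ and $\xo$ minimizes $h$. Equivalently, some minimizer is unshrunk and has no false positives.
\end{definition}

Let $E$ be the row space of $A$. A \emph{certificate} is a vector $z\in E$ with $z_S=s$ and $\|z\|_\infty\le1$. For $\theta>0$, define the cone
\[
\mathcal C_\theta=\{\Delta\in\Real^p:\ s^\top\Delta_S+\theta\|\Delta_{S^c}\|_1\le0\}.
\]
The \emph{statistical dimension} $\delta(\mathcal C)$ of a closed convex cone is the expected squared norm of the projection of a standard Gaussian vector onto it. The Donoho--Tanner threshold for noiseless $\ell_1$ recovery is $\nD=\delta(\mathcal C_1)$ \cite{dt,almt}. It satisfies $\nD\le2k\log(p/k)+O(k)$ \cite{crpw}. If $k/p$ tends to a limit in $(0,1)$, then so does $\nD/p$, whereas $\nG/p\to1$.

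\subsection{CNC as a Pair of Inclusions}
For a coercive convex function $\rho:\Real^p\to\Real$, consider
\begin{equation}\label{eq:phi}
\psi=\|\cdot\|_1-\varphi,\quad
\varphi(x)=\min_v\Big\{\rho(v)+\frac12\|B(x-v)\|_2^2\Big\}.
\end{equation}
GMC is the case $\rho=\|\cdot\|_1$. We write $\Gamma=B^\top B$.

\begin{proposition}\label{prop:kkt}
Suppose that $\lambda\Gamma\preceq\gamma A^\top A$ with $\gamma\in[0,1]$. Then $h$ is convex, $\varphi$ is differentiable, and the following hold.
\begin{enumerate}
\item If $v$ attains the minimum in \eqref{eq:phi}, then
\begin{equation}\label{eq:inner}
z:=\nabla\varphi(x)=\Gamma(x-v)\in E\cap\partial\rho(v).
\end{equation}
Conversely, $v$ attains it if $\Gamma(x-v)\in\partial\rho(v)$.
\item A vector $x$ supported on $I$ minimizes $h$ among such vectors if and only if
\begin{equation}\label{eq:outer}
z_j+a_j^\top(y-Ax)/\lambda\in\partial|x_j|\quad\text{for all }j\in I.
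\end{equation}
\item Let $\gamma,\theta<1$, let $A_S$ be injective, and let $z=\nabla\varphi(\xo)$. If $z_S=s=\sign(\xo_S)$, $\|z_{S^c}\|_\infty\le\theta$, and $\|A^\top(y-A\xo)\|_\infty<(1-\theta)\lambda$, then $\xo$ is the unique minimizer.
\end{enumerate}
\end{proposition}

Under \eqref{eq:setB} with $\rho=\|\cdot\|_1$, conditions \eqref{eq:inner} and \eqref{eq:outer} are the two blocks of the monotone inclusion solved in \cite{hlc}. They also reveal the obstruction. At an unshrunk minimizer, $z$ is a certificate. At each false positive $j$ of the auxiliary variable $v$, we have $|z_j|=1$. So \eqref{eq:outer} has no slack there, and it fails whenever the noise pushes outward, however small the noise is.

\section{Limits of the GMC Penalty}\label{sec:gmc}
\subsection{Main Lower Bound}
Call $(\lambda,B)$ \emph{admissible} if $\lambda>0$ and $B$ are measurable functions of $A$ that satisfy \eqref{eq:convex}. These functions may be chosen with knowledge of $S$, the magnitudes, and $\sigma$.

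\begin{theorem}\label{thm:lower}
Let $\psi=\psi_B$ with $(\lambda,B)$ admissible, and put $c=\min\{\alpha,\epsilon\}/100$. Suppose that either
\begin{enumerate}
\item[(i)] $n\le(1-\epsilon)\nG$, or
\item[(ii)] $n\le(1-\epsilon)\nL$ and $B$ is given by \eqref{eq:setB}.
\end{enumerate}
Then for $p\ge p_0(\alpha,\epsilon)$, with probability at least $1-\exp(-p^c)$, every unshrunk minimizer of \eqref{eq:cost} has more than $p^c$ false positives. In particular, the oracle property has probability at most $\exp(-p^c)$.
\end{theorem}

By a union bound, the conclusion holds whp even if $y$ is used to choose among $\exp(p^c/2)$ admissible pairs covered by the theorem. This includes cross-validation over a prespecified grid of polynomial size.

For strong signals, the estimator cannot avoid false positives by shrinking. From now on, $C$ and $C_0$ denote sufficiently large constants depending only on $\alpha$ and $\epsilon$, and
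\[
R=\begin{cases}\sqrt{\log p}&\text{if }n\ge C_0k\,(1+\log(p/k)),\\ \sqrt k&\text{otherwise.}\end{cases}
\]

\begin{corollary}\label{cor:false}
In Theorem~\ref{thm:lower}, suppose also that $n\ge(1+\epsilon)\nD$.
\begin{enumerate}
\item Let $\ker B=\ker A$, and let $(\lambda,B)$ not depend on the magnitudes. There are finite numbers $\beta_p$ such that, if $\beta\ge\beta_p$, then whp every minimizer has more than $p^c$ false positives.
\item Let $B$ be given by \eqref{eq:setB} with deterministic $\lambda,\gamma>0$. If $\beta\ge C\sigma\sqrt{\log p/n}+C\lambda R/(\gamma n)$, then whp every minimizer has a false positive.
\end{enumerate}
\end{corollary}

\subsection{Matching Upper Bounds}
All our upper bounds use a fixed $\gamma\in(0,1)$ together with
\begin{equation}\label{eq:tuning}
\theta=(1+\epsilon/2)^{-1/2},\qquad \lambda=\frac{4\sigma\sqrt{n\log p}}{1-\theta}.
\end{equation}
Let $P_F$ denote the orthogonal projection onto a subspace $F$, and let $\sigma_+$ be the smallest nonzero singular value of $A$.

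\begin{theorem}\label{thm:upper}
Let $\psi=\psi_B$. Suppose that either
\begin{enumerate}
\item[(i)] $n\ge(1+\epsilon)\nG$ and $B^\top B=(\gamma\sigma_+^2/\lambda)P_E$, or
\item[(ii)] $n\ge(1+\epsilon)\nL$ and $B$ is given by \eqref{eq:setB}.
\end{enumerate}
There are finite numbers $\beta_p$ such that, if $\beta\ge\beta_p$, then whp the oracle property holds and the minimizer is unique.
\end{theorem}

\section{A Two-slope Inner Regularizer}\label{sec:two}
To restore the missing slack, we give small entries of $v$ a smaller slope. For $\kappa>0$, let
\begin{equation}\label{eq:two}
\rho(v)=\sum_{j=1}^p\big\{\theta|v_j|+(1-\theta)(|v_j|-\kappa)_+\big\}.
\end{equation}

\begin{theorem}\label{thm:dt}
\begin{enumerate}
\item Let $n\ge(1+\epsilon)\nD$, and define $\psi$ by \eqref{eq:setB}, \eqref{eq:phi}, \eqref{eq:tuning}, and \eqref{eq:two}. If
\[
\frac{C\sigma R}{\gamma}\sqrt{\frac{\log p}{n}}\le\kappa\le\frac\beta3,
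\]
then whp the oracle property holds and the minimizer is unique.
\item Let $n\le(1-\epsilon)\nD$. Then whp the following holds simultaneously for all $y$, all $\lambda>0$, and all even convex $\varphi:\Real^p\to\Real$. If $\psi=\|\cdot\|_1-\varphi$ makes $h$ convex, then no minimizer $x$ has $\sign(x_S)=s$.
\end{enumerate}
\end{theorem}

When $R=\sqrt{\log p}$, the first part needs only $\beta$ of order $\sigma\log p/\sqrt n$. At that signal strength and the same $\lambda$, Corollary~\ref{cor:false} shows that GMC with \eqref{eq:setB} selects a wrong model for $(1+\epsilon)\nD\le n\le(1-\epsilon)\nL$.

{\bf Computation.} The new problem is the inclusion $0\in\mathcal P(x,v)+\mathcal Q(x,v)$, where $\mathcal P$ is the affine operator of \cite{hlc} and $\mathcal Q(x,v)=\lambda\partial\|x\|_1\times\lambda\partial\rho(v)$. In the resolvent of $\mu\mathcal Q$, soft thresholding of the $v$ block is replaced by
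\[
v_j\mapsto\sign(v_j)\max\big\{\min\{(|v_j|-\mu\lambda\theta)_+,\kappa\},\,|v_j|-\mu\lambda\big\}.
\]
A zero exists. Indeed, on a sublevel set of $h$, the inequality $\varphi\le\|\cdot\|_1$ bounds $Ax$, and $\lambda\varphi(x)\le\frac\gamma2\|Ax\|_2^2$ then bounds $\|x\|_1$. Since $\mathcal P$ is unchanged and $\mathcal Q$ is maximal monotone, the step sizes and the convergence argument of \cite{hlc} apply as they stand.

\section{Discussion}\label{sec:discuss}
For Gaussian designs, the oracle property has three sharp strong-signal thresholds: $\nL$ for the GMC estimator computed in \cite{hlc}, $\nG$ for the best admissible tuning matrix, and $\nD$ for the best convexity-preserving penalty $\|\cdot\|_1-\varphi$ with $\varphi$ even and convex. The gap between the last two comes from using the same norm in both blocks of the monotone inclusion.

Several questions remain. Theorem~\ref{thm:lower} does not exclude a minimizer that has the right support but is shrunk, and Corollary~\ref{cor:false} excludes this only under its signal conditions. We have not optimized the exponent $c$, or the factor $\sqrt k$ in the signal condition near $\nD$. Finally, we have not treated the correlated designs, group norms, and nuclear norms that appear in the experiments of \cite{hlc}.

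\appendix
\subsection{Proof of Proposition~\ref{prop:kkt}}
The function $\varphi$ is convex, and $v$ attains the minimum exactly when $\Gamma(x-v)\in\partial\rho(v)$. Freezing such a $v$ gives a smooth majorant that touches $\varphi$ at $x$. Hence $\varphi$ is differentiable with gradient $\Gamma(x-v)$. This vector lies in $E$ because $\ker A\subset\ker\Gamma$.

Next, $\frac\gamma2\|Ax\|_2^2-\lambda\varphi(x)$ is a maximum over $v$ of convex quadratics. So $h-\lambda\|\cdot\|_1$ is convex and differentiable, which gives \eqref{eq:outer}. In part 3, put $\zeta=z+A^\top(y-A\xo)/\lambda$. Then $\zeta_S=s$, $\|\zeta_{S^c}\|_\infty<1$, and
\[
h(x)-h(\xo)\ge\lambda(\|x\|_1-\zeta^\top x)+\tfrac{1-\gamma}2\|A(x-\xo)\|_2^2 .
\]
The right side is positive unless $x_{S^c}=0$ and $Ax=A\xo$, that is, unless $x=\xo$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We first show that certificates for many nearly orthogonal sign vectors cannot lie in a low-dimensional space. This forces $v$ to have many false positives. The noise then passes some of them on to $x$.

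We use the following fact \cite{ds}. If $X$ is an $n'\times b'$ standard Gaussian matrix with $b'\le n'$, then with probability at least $1-2\exp(-\eta^2/2)$ all its singular values lie in
\begin{equation}\label{eq:sv}
[\sqrt{n'}-\sqrt{b'}-\eta,\ \sqrt{n'}+\sqrt{b'}+\eta].
\end{equation}
The law of $X^\top X$ is denoted by $\mathcal W_{b'}(n')$. Matrix estimates of the form $(1+o(1))I$ are meant in operator norm. In this subsection, every $o(1)$ is bounded by a deterministic sequence depending only on $\alpha$ and $\epsilon$.

Put $V=\range A_S$, $G=A_{S^c}$, $d=p-k\ge\alpha p$, and
\begin{gather*}
\nu=\min\{\alpha,\epsilon\}/8,\quad b=\lceil p^\nu\rceil,\quad t=\lfloor b^{1/5}\rfloor,\quad q=2b^{-3/8},\\
N=\lceil p^{1-\epsilon/4}\rceil,\qquad u=\sqrt{(2-\epsilon)\log p}.
\end{gather*}
For $g\sim N(0,1)$, let $\pi_0=\Prob(|g|\ge u)=p^{-1+\epsilon/2+o(1)}$. Call $\omega^1,\dots,\omega^N\in\{\pm1\}^b$ \emph{separated} if $|\langle\omega^i,\omega^{i'}\rangle|\le qb$ for $i\ne i'$.

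\begin{lemma}\label{lem:rank}
Let $\Xi$ be a $d\times b$ standard Gaussian matrix. For large $p$, with probability at least $1-3\exp(-b)$,
\[
\frac1{dN}\sum_{i=1}^N\frac{\langle\Xi\omega^i,Z^i\rangle}{\sqrt b}\le\frac{1+o(1)}u
\]
for all separated families and all matrices $Z=[Z^1,\dots,Z^N]\in[-1,1]^{d\times N}$ of rank at most $2b$.
\end{lemma}

\begin{proof}
Define $f(x)=\sign(x)\mathbf 1\{|x|\ge u\}$, $\mu_0=\E\,gf(g)$, and $\tilde f(x)=f(x)-\mu_0x$. Then $u\pi_0\le\mu_0\le1$.

Let $g,g'$ be standard normal variables that are jointly Gaussian with correlation $r$. If a function $F$ has coefficients $c_l$ in the orthonormal Hermite basis, then $\E F(g)F(g')=\sum_lc_l^2r^l$. For $F\in\{f,|f|\}$ and $r=u^{-2}$, this sum is at most
\[
\sum_{\pm,\pm}\Prob(\pm g\pm g'\ge2u)\le4\exp\Big(\frac{-u^2}{1+u^{-2}}\Big)\le Cu^2\pi_0^2 .
\]
Now $\tilde f$ consists of the terms of $f$ of degree at least three, and $|f|-\pi_0$ consists of the terms of $|f|$ of degree at least two. Since $qu^2\le1$, termwise comparison gives, for $|r|\le q$,
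\begin{align}\label{eq:hermite}
\begin{split}
|\E\tilde f(g)\tilde f(g')|&\le Cu^8q^3\pi_0^2,\\
|\operatorname{Cov}(|f(g)|,|f(g')|)|&\le Cu^6q^2\pi_0^2 .
\end{split}
\end{align}

Fix a separated family and a subspace $W\subset\Real^N$ of dimension $2b$. Let $g_j\in\Real^N$ have entries $(\Xi\omega^i)_j/\sqrt b$, $i=1,\dots,N$. The vectors $g_1,\dots,g_d$ are independent, and each has standard normal entries with correlations at most $q$ in absolute value. We apply $f$ and $\tilde f$ entrywise. By \eqref{eq:hermite} and $\E\tilde f(g)^2\le\pi_0$, the second moment matrix of $\tilde f(g_j)$ has norm at most $\pi_0+CNu^8q^3\pi_0^2$. Therefore
\begin{align*}
\frac{\E\|P_W\tilde f(g_j)\|_2^2}{N\pi_0^2}&\le\frac{2b}{N\pi_0}+Cu^8bq^3\le p^{-\nu/8+o(1)},\\
\operatorname{Var}\frac{\|f(g_j)\|_1}{N\pi_0}&\le\frac1{N\pi_0}+Cu^6q^2\le p^{-\nu/8+o(1)} .
\end{align*}
Put $\eta=1/\log p$, and call row $j$ \emph{good} if
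\[
\|f(g_j)\|_1\le(1+\eta)N\pi_0,\qquad\|P_W\tilde f(g_j)\|_2\le\eta\sqrt N\pi_0 .
\]
By the inequalities of Chebyshev and Markov, a row is bad with probability at most $\eta^2/2$. By Hoeffding's inequality, more than $\eta^2d$ rows are bad with probability at most $\exp(-\eta^4d/2)$.

There are at most $2^{bN}$ separated families. The projections $P_W$ admit a $p^{-2}$-net in operator norm of size $\exp(CbN\log p)$, obtained from a net of orthonormal frames. Since
\[
bN\log p\le p^{1-\epsilon/8+o(1)}=o(\eta^4d),
\]
a union bound and \eqref{eq:sv} give an event of the stated probability on which $\|\Xi\|_2\le2\sqrt d$, and at most $\eta^2d$ rows are bad for every family and every $W$ in the net.

On this event, let the rows $Z_j$ of $Z$ lie in a subspace $W'$ of dimension $2b$, and take $W$ in the net with $\|P_W-P_{W'}\|_2\le p^{-2}$. We have $\|Z_j\|_2\le\sqrt N$ and $\|\tilde f(g_j)\|_2\le3\sqrt{Np}$. For a good row,
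\begin{align*}
\mu_0\langle g_j,Z_j\rangle&=\langle f(g_j),Z_j\rangle-\langle P_{W'}\tilde f(g_j),Z_j\rangle\\
&\le(1+2\eta)N\pi_0+3Np^{-3/2}\le(1+3\eta)N\pi_0 .
\end{align*}
So $\langle g_j,Z_j\rangle\le(1+3\eta)N/u$. Since $\sum_j\|g_j\|_2^2\le4dN$, the Cauchy--Schwarz inequality bounds the total contribution of the bad rows by $2\eta dN$. The average in the lemma is thus at most $(1+3\eta)/u+2\eta=(1+o(1))/u$.
\end{proof}

The next lemma gives a competing estimate for certificates. Let $\Pi$ be the projection of $\Real^d$ onto the orthogonal complement of $G^\top V^\perp$. Almost surely it has rank $(p-n)_+$. Writing $z=A^\top w$ and splitting $w$ along $V$ and $V^\perp$, we find for every $z\in E$ that
\begin{equation}\label{eq:L}
\Pi z_{S^c}=Lz_S,\qquad L=\Pi G^\top A_S(A_S^\top A_S)^{-1}.
\end{equation}
Replacing $G^\top$ by $OG^\top$, with $O$ orthogonal, replaces $L$ by $OL$. So the law of $L$ is invariant under left rotations. In case (i) of the theorem, $p-n\ge\epsilon p$ and
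\begin{equation}\label{eq:tau}
\tau^2:=\frac{k(p-n)}{(n-k)d}\ge k\Big(\frac1n-\frac1p\Big)\ge\frac1{(2-2\epsilon)\log p}.
\end{equation}

\begin{lemma}\label{lem:couple}
Assume (i), and fix $D\in\Real^{k\times b}$ with $D^\top D=(1+o(1))(k/b)I$. On an enlarged probability space there is a $d\times b$ standard Gaussian matrix $\Xi$ such that, with probability at least $1-6\exp(-b)$,
\[
\langle\Xi\omega,z_{S^c}\rangle/\sqrt b=(1+o(1))\,d\tau
\]
for all $\omega\in\{\pm1\}^b$ and all $z\in E$ with $z_S=D\omega$.
\end{lemma}

\begin{proof}
Put $K=A_S(A_S^\top A_S)^{-1}D$ and $X=LD=\Pi G^\top K$. The formula for compressions of an inverse Wishart matrix \cite[Theorem 3.2.11]{muir} gives
\[
K^\top K=(D^\top D)^{1/2}W_1^{-1}(D^\top D)^{1/2},
\]
where $W_1\sim\mathcal W_b(n-k+b)$. Given $A_S$, the projection $\Pi$ depends only on $P_{V^\perp}G$, and $G^\top K$ depends only on $P_VG$. These are independent, so
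\begin{equation}\label{eq:wishart}
X^\top X=(K^\top K)^{1/2}W_2(K^\top K)^{1/2},
\end{equation}
where $W_2\sim\mathcal W_b(p-n)$. By rotation invariance, $X(X^\top X)^{-1/2}$ is a uniformly distributed orthonormal frame. Take an independent $W_3\sim\mathcal W_b(d)$. Then $\Xi=X(X^\top X)^{-1/2}W_3^{1/2}$ is standard Gaussian.

The number $b$ is of smaller order than each of $n-k$, $p-n$, and $d$. Applying \eqref{eq:sv} three times with $\eta=\sqrt{2b}$ gives $X^\top X=(1+o(1))(d\tau^2/b)I$ and $W_3=(1+o(1))dI$ with the stated probability. Since $\Pi\Xi=\Xi$, equation \eqref{eq:L} yields
\[
\langle\Xi\omega,z_{S^c}\rangle=\langle\Xi\omega,X\omega\rangle=\omega^\top W_3^{1/2}(X^\top X)^{1/2}\omega,
\]
and the last expression is $(1+o(1))\sqrt b\,d\tau$.
\end{proof}

\begin{lemma}\label{lem:dense}
Assume (i) or (ii). For large $p$, with probability at least $1-\exp(-b^{1/4}/2)$, every $\Delta$ for which $\Gamma\Delta$ is a certificate has more than $2t$ nonzero entries outside $S$.
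\end{lemma}

\begin{proof}
Fix $T\subset S^c$ with $|T|=2t$, and let $\mathcal L$ be the space of vectors $\Gamma\Delta$ with $\Delta$ supported on $S\cup T$. There are at most $p^{2t}$ such sets, and $t\log p=o(b^{1/4})$. It therefore suffices to show that $\mathcal L$ contains a certificate with probability at most $2\exp(-b^{1/4})$.

\emph{Case (i).} Split $S$ into $b$ blocks whose sizes differ by at most one. Let the $l$th column of $D\in\Real^{k\times b}$ have independent uniform signs on block $l$ and zeros elsewhere. Then $D^\top D=(1+o(1))(k/b)I$. We may generate $s=D\omega$, with $\omega$ uniform on $\{\pm1\}^b$ and independent of $(A,D)$. Condition on $D$, and suppose that the events of Lemmas~\ref{lem:rank} and \ref{lem:couple} hold. Let $\mathcal G$ be the set of $\omega$ for which $\mathcal L$ contains a certificate for $D\omega$. We claim that $\mathcal G$ has measure less than $\exp(-b^{1/4})$.

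Suppose not. For a fixed $\omega'$, the set $\{\omega:|\langle\omega,\omega'\rangle|>qb\}$ has measure at most $2\exp(-2b^{1/4})$. So we can greedily choose a separated family $\omega^1,\dots,\omega^N$ in $\mathcal G$. Let $z^1,\dots,z^N\in\mathcal L$ be corresponding certificates.

Restriction to $S\cup T$ is injective on $\mathcal L$. Indeed, if $z=\Gamma\Delta$ vanishes there, then $\Delta^\top\Gamma\Delta=0$, so $z=0$. Since $z^i_S\in\range D$, the $z^i$ span a space of dimension at most $b+2t\le2b$. Apply Lemmas~\ref{lem:rank} and \ref{lem:couple} to $Z^i=z^i_{S^c}$. They give $u\tau\le1+o(1)$, whereas \eqref{eq:tau} gives $u^2\tau^2\ge(2-\epsilon)/(2-2\epsilon)$. This proves the claim. The probability in question is thus at most $\exp(-b^{1/4})+9\exp(-b)$.

\emph{Case (ii).} A certificate in $\mathcal L$ has the form $A^\top(w_0+w_1)$, where $w_0=A_S(A_S^\top A_S)^{-1}s$ and $w_1\in V_T:=\range(P_{V^\perp}A_T)$. The variable $k/\|w_0\|_2^2$ has law $\chi^2_{n-k+1}$. With probability at least $1-\exp(-b)$, therefore,
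\[
1/\|w_0\|_2\le(1+o(1))\sqrt{n/k}\le u-1 .
\]
Condition on such $s$ and $A_{S\cup T}$, and let $G'$ consist of the other $d-2t$ columns. The vector $g=G'^\top w_0/\|w_0\|_2$ is standard Gaussian. It is independent of the subspace $F=G'^\top V_T$, because $w_0\perp V_T$. A certificate gives $\xi\in F$ with $\|g-\xi\|_\infty\le u-1$.

Except with probability $\exp(-p)$ we have $\|g\|_2\le p$, and then $\|\xi\|_2\le2p$. The ball of radius $2p$ in $F$ has a $1$-net of size at most $(5p)^{2t}$. For each net point $\xi'$,
\[
\Prob(\|g-\xi'\|_\infty\le u)\le(1-\pi_0)^{d-2t}\le\exp(-p^{\epsilon/2+o(1)}),
\]
since centered intervals maximize Gaussian measure. The total probability is at most $3\exp(-b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\tilde a_j=P_{V^\perp}a_j/\sqrt{n-k}$ for $j\notin S$. By \eqref{eq:sv}, except with probability $2p^{2t}\exp(-(n-k)/C)$, every matrix formed by at most $2t$ of these vectors has squared singular values in $[1/2,2]$. Fix $(A,s)$ with this property and with the property in Lemma~\ref{lem:dense}.

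Let $m=\lfloor\sqrt t\rfloor$. Fix $M\subset S^c$ with $|M|=m$, and put $I=S\cup M$. Let $\mathcal E_M$ be the event that some unshrunk global minimizer is supported on $I$. Write $e=e_1+e_2+e_3$ along the orthogonal subspaces $V$, $V_M=\range(P_{V^\perp}A_M)$, and $(\range A_I)^\perp$. Condition on $e_1$ and $e_2$.

Let $\mathcal X$ consist of those minimizers of $h$ over vectors supported on $I$ that are unshrunk. This set does not depend on $e_3$, which only adds a constant to the restricted objective and satisfies $A_S^\top e_3=0$. If $\mathcal X$ is empty, then $\mathcal E_M$ does not occur. Otherwise fix $x\in\mathcal X$, and fix $v$ and $z$ as in \eqref{eq:inner}. None of these depends on $e_3$. On $\mathcal E_M$, the restricted and global minimum values agree, so this particular $x$ is a global minimizer.

Put $r=y-Ax$. Since $x$ is unshrunk, \eqref{eq:outer} gives $z_S=s$, so $z=\Gamma(x-v)$ is a certificate. By Lemma~\ref{lem:dense}, there is a set $T$ of $t$ indices outside $I$ on which $v_j\ne0$, and hence $z_j=\pm1$. On $\mathcal E_M$, condition \eqref{eq:outer} holds at these indices too. As $r\perp V$, it gives
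\begin{equation}\label{eq:inward}
z_j\tilde a_j^\top r\le0\quad\text{for all }j\in T.
\end{equation}

We have $r=e_2-w+e_3$, where $w=P_{V^\perp}A_Mx_M\in V_M$. By \eqref{eq:outer} on $M$,
\[
\langle w,e_2-w\rangle=\langle A_Mx_M,r\rangle=\lambda\sum_{j\in M}(|x_j|-z_jx_j)\ge0 .
\]
Hence $\|e_2-w\|_2\le\|e_2\|_2$, and \eqref{eq:inward} implies
\[
Y:=\Big(\sum_{j\in T}(z_j\tilde a_j^\top e_3)_+^2\Big)^{1/2}\le\sqrt2\,\|e_2\|_2 .
\]

Each $\tilde a_j$ with $j\in T$ has squared distance at least $1/2$ from $V_M$, so $\E Y^2\ge\sigma^2t/4$. Also $Y$ is a $\sqrt2$-Lipschitz function of $e_3$, so its variance is at most $2\sigma^2$. Thus $\E Y\ge\sigma\sqrt t/3$ for large $p$, and Gaussian concentration gives $\Prob(Y\le\sigma\sqrt t/4)\le\exp(-t/C)$. Since $e_2$ has dimension $m=o(t)$, we also have $\Prob(\sqrt2\|e_2\|_2>\sigma\sqrt t/4)\le\exp(-t/C)$.

The event $\mathcal E_M$ is semialgebraic in $e$, so Fubini's theorem gives $\Prob(\mathcal E_M\mid A,s)\le2\exp(-t/C)$. Sum over the at most $p^m$ sets $M$, using $m\log p=o(t)$, and add the two exceptional probabilities for $(A,s)$. Since $m\sim p^{\nu/10}$ and $c<\nu/10$, the theorem follows.
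\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
The residual $y-A\xo=P_{V^\perp}e$ is independent of $G$, and whp its norm is at most $1.5\sigma\sqrt n$. By \eqref{eq:regime} and \eqref{eq:sv}, whp $A_S^\top A_S\succeq(n/C)I$. Gaussian tail bounds then give, whp,
\begin{align}\label{eq:noise}
\begin{split}
\|A^\top(y-A\xo)\|_\infty&\le3\sigma\sqrt{n\log p},\\
\|\xo-x^*\|_\infty&\le C\sigma\sqrt{\log p/n}.
\end{split}
\end{align}

In both cases $\Gamma_{SS}$ is almost surely invertible. Put $z=\Gamma_{\cdot S}\Gamma_{SS}^{-1}s$. We claim that $\|z_{S^c}\|_\infty\le\theta$ whp. In case (ii), $k=o(n)$ and $z_{S^c}=G^\top w_0$, with $w_0$ as in Lemma~\ref{lem:dense}. So whp $\|z_{S^c}\|_\infty^2\le(1+o(1))\nL/n<\theta^2$.

In case (i), $z$ is orthogonal to every vector of $E$ that vanishes on $S$. Thus $z_{S^c}=Ls$ by \eqref{eq:L}. If $n\ge p$, this is zero. If $n<p$, then $(1+\epsilon)\nG<p$ forces $\nL<p/\epsilon$, so $k=o(p)$ and $k=o(n)$. The vector $Ls$ is rotation invariant. The computation leading to \eqref{eq:wishart}, with $D=s$, shows that its squared norm has the form $k\chi^2_{p-n}/\chi^2_{n-k+1}$. Whp the numerator variable is at most $(1+o(1))(p-n)+\log^2p$, and therefore
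\[
\|Ls\|_\infty^2\le(1+o(1))\,\nL\Big(\frac1n-\frac1p\Big)+o(1)\le\frac1{1+\epsilon}+o(1).
\]
This proves the claim.

The variable $\|\xo-x^*\|_\infty+\|\Gamma_{SS}^{-1}s\|_\infty$ is finite, and its law does not depend on the magnitudes. Choose $\beta_p$ to exceed it with probability at least $1-1/p$. Let $v$ be supported on $S$ with $v_S=\xo_S-\Gamma_{SS}^{-1}s$. If $\beta\ge\beta_p$, then whp both $v_S$ and $\xo_S$ have signs $s$, and $\Gamma(\xo-v)=z\in\partial\|v\|_1$. Proposition~\ref{prop:kkt} and \eqref{eq:noise} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:dt}}
We condition on $s$. For a closed convex cone $\mathcal C$ and a standard Gaussian vector $g$, let $w(\mathcal C)=\E\sup\{g^\top\Delta:\Delta\in\mathcal C,\|\Delta\|_2\le1\}$. Then $w(\mathcal C)^2\le\delta(\mathcal C)\le w(\mathcal C)^2+1$. We use two known results.
\begin{itemize}
\item With probability at least $1-\exp(-\eta^2/2)$, all $\Delta\in\mathcal C$ satisfy $\|A\Delta\|_2\ge(\sqrt{n-1}-w(\mathcal C)-\eta)\|\Delta\|_2$ \cite{gordon,crpw}.
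\item If $n\le\delta(\mathcal C)-\eta$ with $\eta>0$, then $\mathcal C\cap\ker A=\{0\}$ has probability at most $4\exp(-\eta^2/(8\delta(\mathcal C)+8\eta))$ \cite[Theorem 7.1]{almt}.
\end{itemize}
The cone $\mathcal C_\theta$ is the image of $\mathcal C_1$ under a diagonal map with condition number $\chi=\max\{\theta,1/\theta\}$. As in \cite{alw}, the Sudakov--Fernique inequality gives
\begin{equation}\label{eq:width}
w(\mathcal C_1)/\chi\le w(\mathcal C_\theta)\le\chi\,w(\mathcal C_1).
\end{equation}

\begin{lemma}\label{lem:inner}
Let $n\ge(1+\epsilon)\nD$ and $(1+\epsilon/2)^{-1/2}\le\theta\le1$. Then whp $\mathcal C_\theta\cap\ker A=\{0\}$, and there is a vector $\Delta$ with $\|\Delta\|_\infty\le CR$ such that $z=-A^\top A\Delta/n$ satisfies
\begin{equation}\label{eq:tangent}
z_S=s,\qquad z_j\in\theta\,\partial|\Delta_j|\quad(j\notin S).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:width}, $w(\mathcal C_\theta)^2\le n(1+\epsilon/2)/(1+\epsilon)$. So whp $\|A\Delta\|_2\ge\sqrt n\|\Delta\|_2/C$ on $\mathcal C_\theta$. Condition \eqref{eq:tangent} says that $\Delta$ minimizes
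\[
J(\Delta)=s^\top\Delta_S+\theta\|\Delta_{S^c}\|_1+\|A\Delta\|_2^2/(2n).
\]
If $J(\Delta)\le0$, then $\Delta\in\mathcal C_\theta$ and $\|A\Delta\|_2^2\le2n\sqrt k\|\Delta\|_2$. Hence
\begin{equation}\label{eq:l2}
\|\Delta\|_2\le C\sqrt k,\qquad\|A\Delta\|_2\le C\sqrt{nk}.
\end{equation}
So a minimizer exists. Let $\Delta$ be the one of least norm. This settles the case $R=\sqrt k$.

In the other case we leave out one column at a time, a device used for the Lasso in \cite{jm}. For $j\notin S$, let $\Delta^j$ be the least norm minimizer of $J$ among vectors with $j$th entry zero, or zero if none exists. Put $z^j=-A^\top A\Delta^j/n$. The vector $A\Delta^j$ is independent of $a_j$, and on the event above $\Delta^j$ satisfies \eqref{eq:l2}. Thus whp $|z^j_j|\le C\sqrt{\log p}$ for all $j\notin S$.

Given a constant $C_1$, we can choose $C_0$ so that, by \eqref{eq:sv} and a union bound, whp any $(2C_1+2)k$ or fewer columns of $A/\sqrt n$ have squared singular values in $[1/2,2]$. For a set $T$ of at most that size in the support of $\Delta_{S^c}$,
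\[
\theta^2|T|=\|z_T\|_2^2\le2\|A\Delta\|_2^2/n\le Ck .
\]
The last constant does not depend on $C_1$. So for large $C_1$, the vector $\Delta$ has at most $C_1k$ nonzero entries outside $S$, and the same argument applies to each $\Delta^j$. Monotonicity of the subdifferential in the coordinates other than $j$, together with $z_j\Delta_j\ge0$, now gives
\begin{align*}
\tfrac12\Delta_j^2&\le\|A(\Delta-\Delta^j)\|_2^2/n\\
&=-\langle z-z^j,\Delta-\Delta^j\rangle\le|z^j_j|\,|\Delta_j| .
\end{align*}
Therefore $\|\Delta_{S^c}\|_\infty\le C\sqrt{\log p}$.

Finally, if $O$ is orthogonal and $Os=s$, then replacing $A_S$ by $A_SO$ replaces $\Delta_S$ by $O^\top\Delta_S$. So the component of $\Delta_S$ orthogonal to $s$ has a uniformly distributed direction in $s^\perp$. The component along $s$ has entries of size at most $\|\Delta_S\|_2/\sqrt k$. Hence whp $\|\Delta_S\|_\infty\le C\|\Delta_S\|_2\sqrt{\log p/k}\le C\sqrt{\log p}$.
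\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dt}]
For part 1, take $\Delta$ and $z$ from Lemma~\ref{lem:inner}, and put
\begin{equation}\label{eq:witness}
v=\xo+\frac{\lambda}{\gamma n}\Delta,\qquad\text{so that}\quad\Gamma(\xo-v)=z.
\end{equation}
By \eqref{eq:noise} and the lower bound on $\kappa$, whp both $\|\xo-x^*\|_\infty$ and $\|v-\xo\|_\infty$ are at most $\kappa$. Then $\sign(\xo_S)=s$, $s_jv_j\ge\kappa$ on $S$, and $|v_j|\le\kappa$ off $S$. So \eqref{eq:tangent} gives $z\in\partial\rho(v)$ for the function \eqref{eq:two}. Hence $\nabla\varphi(\xo)=z$, and $\|z_{S^c}\|_\infty\le\theta$. Proposition~\ref{prop:kkt} and \eqref{eq:noise} give the result.

For part 2, let $\theta'=(1-\epsilon/2)^{-1/2}>1$. By \eqref{eq:width}, $\delta(\mathcal C_{\theta'})\ge(1-\epsilon/2)(\nD-1)$. Since $\nD\ge n\to\infty$, whp there is a nonzero $\Delta\in\mathcal C_{\theta'}\cap\ker A$. As $A_S$ is injective, $\Delta_{S^c}\ne0$. A certificate $z$ would give
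\[
0=z^\top\Delta\le s^\top\Delta_S+\|\Delta_{S^c}\|_1<0,
\]
so none exists.

Now let $\varphi$ be even and convex, with $h$ convex. The function $F=\frac12\|y-Ax\|_2^2-\lambda\varphi$ is convex on every closed orthant, where $\|\cdot\|_1$ is linear. Let $x$ be a minimizer of $h$, and let $\xi\in\partial\varphi(x)$. Replacing $\varphi$ by its affine minorant at $x$ with slope $\xi$ gives a convex majorant of $h$ that is also minimized at $x$. Hence
\begin{equation}\label{eq:general}
\xi+A^\top(y-Ax)/\lambda\in\partial\|x\|_1 .
\end{equation}
If $F$ is convex on all of $\Real^p$, then for $\Delta'\in\ker A$ the function $\varphi$ is convex, concave, and even on the line $\Real\Delta'$, so it is constant there. A finite convex function that is constant on a line has all its subgradients orthogonal to that line. Thus $\xi\in E$, and if $\sign(x_S)=s$, then \eqref{eq:general} is a certificate, which is impossible.

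In general, $\varphi$ may have kinks on the coordinate hyperplanes that cancel those of the $\ell_1$-norm, so that $h$ is convex although $F$ is not. The argument does not cover this case, and the conclusion can fail in it, as $\varphi=\|\cdot\|_1$ shows. If $\varphi$ is differentiable, however, then $F$ is continuously differentiable and convex on each orthant, hence convex on $\Real^p$, and the argument applies.
\end{proof}

\noindent{\bf Restriction on Theorem~\ref{thm:dt}, part 2.} As the end of this proof shows, that statement needs one more hypothesis: $\varphi$ is differentiable, or more generally $\frac12\|Ax\|_2^2-\lambda\varphi(x)$ is convex. The claims of optimality of $\nD$ in the abstract, the introduction, and Section~\ref{sec:discuss} are established only for this class. By Proposition~\ref{prop:kkt}, it contains every penalty \eqref{eq:phi} with even $\rho$ that satisfies \eqref{eq:convex}, including GMC and \eqref{eq:two}. No other result is affected.

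\subsection{Proof of Corollary~\ref{cor:false}}
For part 1, Lemma~\ref{lem:inner} gives $\mathcal C_1\cap\ker A=\{0\}$ whp. By compactness and homogeneity there is then a finite $K=K(A,s)$ with
\[
\|\Delta\|_2\le K\big[(s^\top\Delta_S+\|\Delta_{S^c}\|_1)_++\|A\Delta\|_2\big]
\]
for all $\Delta$. If $x$ has least $\ell_1$-norm in $x+\ker A$ and $\Delta=x-x^*$, then
\[
s^\top\Delta_S+\|\Delta_{S^c}\|_1\le\|x\|_1-\|x^*\|_1\le\|A^\dagger A\Delta\|_1 .
\]
So $\|x-x^*\|_2\le K'(A,s)\|A(x-x^*)\|_2$. This applies to every minimizer $x$ of $h$ and to its inner minimizer $v$, because $\ker A=\ker B$.

Conditions \eqref{eq:inner} and \eqref{eq:outer} give $\|A^\top(y-Ax)\|_\infty\le2\lambda$ and $\|\Gamma(x-v)\|_\infty\le1$. These bound $A(x-x^*)$ and $A(x-v)$. Hence $x$ and $v$ lie within a finite random distance of $x^*$ that does not depend on the magnitudes. Choose $\beta_p$ to exceed this distance whp. If $\beta\ge\beta_p$, then $x_S$ and $v_S$ both have signs $s$, and \eqref{eq:inner} and \eqref{eq:outer} give $A_S^\top(y-Ax)=0$. So every minimizer is unshrunk, and Theorem~\ref{thm:lower} applies.

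For part 2, use Lemma~\ref{lem:inner} with $\theta=1$ and define $v$ by \eqref{eq:witness}. By \eqref{eq:noise} and the bound on $\beta$, whp $\xo_S$ and $v_S$ have signs $s$. Then $z\in\partial\|v\|_1$, so $\nabla\varphi(\xo)_S=s$. By \eqref{eq:outer}, $\xo$ minimizes $h$ among vectors supported on $S$. If some global minimizer had no false positives, then $\xo$ would also be a global minimizer. Theorem~\ref{thm:lower} excludes this whp. \qed

\end{document}
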